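\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\sd}[1]{\mathbf{SD}\bigl(#1\bigr)}
\newcommand{\mypar}[1]{\medskip\noindent{\bf #1.}}

\title{A Short Proof that Differential Privacy\\ Resists Auxiliary Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A privacy guarantee should hold whatever the adversary already knows. Ganta,
Kasiviswanathan and Smith expressed this requirement as \emph{semantic privacy}:
for every prior, removing one person's record should barely change the
adversary's posterior. Their main theorem is that $(\eps,\delta)$-differential
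privacy on databases of size $n$ implies
$(e^{3\eps}-1+2\sqrt{\delta},\,O(n\sqrt{\delta}))$-semantic privacy. This paper
gives a simpler proof.
\begin{enumerate}
\item We replace the conditioning lemma behind the known proof, together with its
supporting lemmas, by one inequality that holds for every transcript and is proved
in two lines. The theorem follows by summing over transcripts.
\item The argument gives $(\eps+\gamma,\,2n\delta/\gamma)$-semantic privacy for
every $\gamma>0$, with no restriction on $\eps$, $\delta$ or $n$. This implies both
the original statement and its later journal version. The failure probability is
optimal up to a constant factor at $\eps=0$.
\end{enumerate}
\end{abstract}

\section{Introduction}

Published data is never read in isolation. An adversary can combine it with public
records, personal knowledge, and other releases about the same people. Ganta,
Kasiviswanathan and Smith~\cite{GKS08} showed that such combinations defeat
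$k$-anonymity and several of its variants. They also stated a positive result:
differential privacy~\cite{DMNS06}, even in its relaxed $(\eps,\delta)$
form~\cite{DKMMN06}, withstands arbitrary auxiliary information. With high
probability, a Bayesian adversary reaches nearly the same posterior whether or not
any given person's record was used.

For $\delta=0$ this is immediate from Bayes' rule, since removing a record changes
both the numerator and the denominator by a factor of at most $e^{\eps}$. For
$\delta>0$ neither is controlled at an individual transcript, whose probability may
be far smaller than $\delta$. The known proof therefore identifies several kinds of
exceptional transcripts and bounds the probability of each kind. This paper shows
that all transcripts can be treated alike.

\subsection{Contributions}

Removing a record turns the joint distribution $P$ of the database and the
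transcript into another distribution $Q$. Let $p(t)$ and $q(t)$ be the probabilities
of transcript $t$ under $P$ and $Q$. These are the two denominators in Bayes' rule.
We assign to $t$ an \emph{excess} $r(t)$, the total mass by which the inequalities
$P\le e^{\eps}Q$ and $Q\le e^{\eps}P$ fail at $t$. The proof consists of two facts:
\[
\sum_t r(t)\le 2\delta,
\qquad
\text{distance between the posteriors at } t\ \le\ \eps+\frac{r(t)}{\max\{p(t),q(t)\}}\,.
\]
The first is the definition of differential privacy, averaged over the prior. The
second does not require the denominators to be close. Statistical difference can be
computed as a one-sided maximum in either direction, and we choose the direction in
which the mismatch between $p(t)$ and $q(t)$ works in our favor.

\mypar{Example}
Suppose the database is Alice's record, a uniformly random bit, and removing it means
setting it to $0$. An algorithm prints the bit with probability $\delta$ and is
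otherwise silent, so it is $(0,\delta)$-differentially private. The transcript $t=0$
determines Alice's bit if her record was used and says nothing about it otherwise.
The two posteriors are thus at distance $1/2$. The denominators $p(t)=\delta/2$ and
$q(t)=\delta$ differ by a factor of two although $\eps=0$. Still, $r(t)=\delta/2$, and
the bound above gives exactly $1/2$.

\mypar{Related Work on Semantic Privacy}
The idea of semantic privacy and the case $\delta=0$ are due to Dwork and McSherry
(see~\cite{Dwork06,GKS08}). For $\delta>0$, the paper~\cite{GKS08} sketches a
derivation from a lemma whose proof it omits. The simplest complete proof we know of
is that of Kasiviswanathan and Smith~\cite[Lemmas 3.3 and 3.4, Theorem 2.4(1)]{KS14}.
Like ours, it starts from the two joint distributions and ends with a union bound
over individuals. In between, it
\begin{enumerate}
\item[(i)] converts indistinguishability into a pointwise variant, in order to discard
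the transcripts with $p(t)/q(t)\notin[e^{-2\eps},e^{2\eps}]$;
\item[(ii)] defines two further families of bad transcripts, selects a witness set for
each member, and assembles the witnesses into events that bound the mass of each
family; and
\item[(iii)] converts the resulting indistinguishability of posteriors into a bound on
statistical difference.
\end{enumerate}
Our proof has no counterpart of (i) or (iii), and (ii) becomes a single sum. Step (i)
is also the source of the exponent $3\eps$, and of an error term
$2\delta/(1-e^{-\eps})$ that leads to the hypothesis $\delta<(1-e^{-\eps})^2/n$
in~\cite{KS14}. Both disappear with it. Kifer \emph{et al.}~\cite{Kifer22} discuss
comparisons of posteriors under other variants of differential privacy.

\mypar{Related Techniques}
Expressing $\delta$ as a sum of positive parts (the ``hockey-stick'' divergence) is
standard; see Barthe and Olmedo~\cite{BO13}. For $\eps=0$ our argument gives the
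folklore fact that close joint distributions have conditionals that are close on
average. Dividing by the larger of two normalizing constants is also an old device,
familiar from the Massera--Sch\"affer inequality in normed spaces~\cite{MS58}.
In adaptive data analysis, Ligett and Shenfeld~\cite{LS19} control the expected amount
by which a statistical difference exceeds $\eps$ and deduce a tail bound, and Jung
\emph{et al.}~\cite{JLNRSS19} obtain a trade-off of the same shape as ours for product
priors. Those two papers compare a posterior with the \emph{prior}, so only one
denominator occurs. Our contribution is the observation that, for semantic privacy,
the second denominator needs no separate treatment. We do not rely on any result from
the works above.

\section{Differential Privacy and Its Semantics}\label{sec:defs}

We use the model of~\cite{GKS08}. A database is an element of $\D^n$, and two
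databases are \emph{neighbors} if they differ in at most one position. The output of a
randomized algorithm $\A$ is called a \emph{transcript}. Throughout,
$\eps,\delta\ge0$. As in~\cite{GKS08}, we work with discrete distributions;
Section~\ref{sec:ext} covers the interactive and continuous cases.

\begin{definition}[Differential Privacy~\cite{DMNS06,DKMMN06}]\label{def:dp}
Random variables $X$ and $Y$ are \textbf{$(\eps,\delta)$-indistinguishable} if every
set $T$ satisfies
\[
\Pr[X\in T]\le e^{\eps}\Pr[Y\in T]+\delta
\quad\text{and}\quad
\Pr[Y\in T]\le e^{\eps}\Pr[X\in T]+\delta .
\]
An algorithm $\A$ is \textbf{$(\eps,\delta)$-differentially private} if $\A(D)$ and
$\A(D')$ are $(\eps,\delta)$-indistinguishable whenever $D$ and $D'$ are neighbors.
\end{definition}

\subsection{Semantic Privacy}

The adversary's knowledge is a prior $b$ on $\D^n$. Write $D_{-i}$ for $D$ with its
$i$-th record overwritten by a fixed default value in $\D$. The algorithm runs on $D$
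in Game~$0$ and on $D_{-i}$ in Game~$i$. On seeing $t$, the adversary's posteriors in
these games are
\[
\hb_0[D|t]=\frac{b[D]\Pr[\A(D)=t]}{\sum_{D'}b[D']\Pr[\A(D')=t]}\,,
\qquad
\hb_i[D|t]=\frac{b[D]\Pr[\A(D_{-i})=t]}{\sum_{D'}b[D']\Pr[\A(D'_{-i})=t]}\,.
\]
If a denominator is zero, that posterior may be any distribution; our bounds hold for
every choice. Posteriors are compared in \emph{statistical difference},
\begin{equation}\label{eq:sd}
\sd{\mu,\nu}=\max_S\bigl|\mu[S]-\nu[S]\bigr|=\max_S\bigl(\mu[S]-\nu[S]\bigr).
\end{equation}
The two maxima agree because complementing $S$ reverses the sign.

\begin{definition}[Semantic Privacy~\cite{GKS08}]
Draw $D$ from $b$ and then $t$ from $\A(D)$. We call $\A$
\textbf{$(\eps',\delta')$-semantically private for $b$} if, with probability at least
$1-\delta'$,
\[
\sd{\hb_0[\cdot|t],\hb_i[\cdot|t]}\le\eps'
\quad\text{simultaneously for all } i=1,\dots,n .
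\]
It is \textbf{$(\eps',\delta')$-semantically private} if this holds for every prior $b$.
\end{definition}

\subsection{Main Results}

\begin{theorem}[Main Result]\label{thm:main}
For every $\gamma>0$, $(\eps,\delta)$-differential privacy implies
$(\eps+\gamma,\,2n\delta/\gamma)$-semantic privacy. If $\delta=0$, it implies
$(\eps,0)$-semantic privacy.
\end{theorem}

Taking $\gamma=2\sqrt{\delta}$ (or using the last sentence if $\delta=0$) gives
\[
\eps'=\eps+2\sqrt{\delta}\ \le\ e^{3\eps}-1+2\sqrt{\delta},
\qquad \delta'=n\sqrt{\delta},
\]
which proves the main theorem of~\cite{GKS08} with implied constant $1$. Taking
$\gamma=2\sqrt{n\delta}$ gives $(\eps+2\sqrt{n\delta},\,\sqrt{n\delta})$. This improves
on the parameters $(e^{3\eps}-1+2\sqrt{n\delta},\,4\sqrt{n\delta})$
of~\cite[Theorem 2.4(1)]{KS14}.

The same proof applies to algorithms that are private only around most databases.

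\begin{theorem}\label{thm:most}
Let $\mathcal{E}$ be the set of databases $D$ such that $\A(D)$ and $\A(D')$ are
$(\eps,\delta)$-indistinguishable for every neighbor $D'$ of $D$. If
$b[\mathcal{E}]\ge1-\beta$, then for every $\gamma>0$ the algorithm $\A$ is
$(\eps+\gamma,\,2n(\delta+\beta)/\gamma)$-semantically private for $b$.
\end{theorem}

The choice $\beta=\delta$, $\gamma=2\sqrt{\delta}$ gives the second theorem
of~\cite{GKS08}, with $\delta'=2n\sqrt{\delta}$ (for $\delta=0$, let $\gamma\to0$).

\section{Proofs of the Main Results}\label{sec:proofs}

\begin{lemma}\label{lem:norm}
Let $\mu,\nu$ be probability distributions, and let $p,q,r\ge0$ with
$\max\{p,q\}>0$. Suppose that every set $S$ satisfies
\begin{equation}\label{eq:hyp}
p\,\mu[S]\le e^{\eps}q\,\nu[S]+r
\quad\text{and}\quad
q\,\nu[S]\le e^{\eps}p\,\mu[S]+r .
\end{equation}
Then $\sd{\mu,\nu}\le\eps+r/\max\{p,q\}$.
\end{lemma}

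\begin{proof}
By symmetry assume $p\ge q$. Then $p\,\mu[S]\le e^{\eps}p\,\nu[S]+r$ for every $S$.
Dividing by $e^{\eps}p$ and using $1-\eps\le e^{-\eps}\le1$ gives
$\mu[S]-\eps\le\nu[S]+r/p$. Now apply~\eqref{eq:sd}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $b$ and $i$. Let
\[
P(D,t)=b[D]\Pr[\A(D)=t],\qquad Q(D,t)=b[D]\Pr[\A(D_{-i})=t],
\]
and let $p(t)$ and $q(t)$ be their sums over $D$. Writing $x_+=\max\{x,0\}$, put
\[
r(t)=\sum_D\Bigl[\bigl(P(D,t)-e^{\eps}Q(D,t)\bigr)_+
+\bigl(Q(D,t)-e^{\eps}P(D,t)\bigr)_+\Bigr].
\]
For each $D$, Definition~\ref{def:dp} with $T=\{t:P(D,t)>e^{\eps}Q(D,t)\}$ gives
\begin{equation}\label{eq:row}
\sum_t\bigl(P(D,t)-e^{\eps}Q(D,t)\bigr)_+\le\delta\,b[D].
\end{equation}
The same holds with $P$ and $Q$ exchanged, so $\sum_t r(t)\le2\delta$.

Let $t$ have $p(t)>0$. Since $P(D,t)=p(t)\,\hb_0[D|t]$ and $Q(D,t)=q(t)\,\hb_i[D|t]$,
the definition of $r(t)$ shows that the two posteriors satisfy~\eqref{eq:hyp} with
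$p(t),q(t),r(t)$. By Lemma~\ref{lem:norm},
\begin{equation}\label{eq:point}
\sd{\hb_0[\cdot|t],\hb_i[\cdot|t]}\le\eps+r(t)/p(t).
\end{equation}
So any transcript at which this distance exceeds $\eps+\gamma$ has probability
$p(t)\le r(t)/\gamma$, and these transcripts have total probability at most
$2\delta/\gamma$. A union bound over $i$ proves the first claim. If $\delta=0$, then
$r$ vanishes and~\eqref{eq:point} proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:most}]
Inequality~\eqref{eq:row} still holds for $D\in\mathcal{E}$. For any other $D$, its
left side is at most $\sum_tP(D,t)=b[D]$. The same is true with $P$ and $Q$ exchanged.
Hence $\sum_t r(t)\le2(\delta+\beta)$, and the rest of the proof is unchanged.
\end{proof}

\section{Extensions and Tightness}

The proofs above are complete. This section records what else the argument gives and
how much it loses.

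\subsection{Other Settings}\label{sec:ext}

\mypar{Interaction}
Once the adversary's strategy is fixed, an interactive differentially private scheme is
a differentially private map from databases to transcripts. Theorem~\ref{thm:main}
applies to that map.

\mypar{Continuous Distributions}
Suppose databases and transcripts lie in standard Borel spaces. Let $P,Q$ be the two
joint laws, with densities $f,g$ relative to $M=(P+Q)/2$. Let $m$ be the law of $t$
under $M$, and $M_t$ the conditional law of $D$ given $t$. Define $p(t)$, $q(t)$ and
$r(t)$ by integrating $f$, $g$ and $(f-e^{\eps}g)_++(g-e^{\eps}f)_+$ against $M_t$.
The posteriors have densities $f(\cdot,t)/p(t)$ and $g(\cdot,t)/q(t)$ relative to
$M_t$ where these denominators are positive, so~\eqref{eq:hyp} and~\eqref{eq:point}
hold as before. For $F=\{f>e^{\eps}g\}$,
\[
\int(f-e^{\eps}g)_+\,dM=P[F]-e^{\eps}Q[F]\le\delta,
\]
by applying Definition~\ref{def:dp} to each section $\{t:(D,t)\in F\}$ and averaging
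over $D$. Together with the symmetric bound, this gives $\int r\,dm\le2\delta$. The real
transcript has density $p$ relative to $m$, so the proof ends in the same way.

\mypar{Multiplicative Closeness of Posteriors}
The conditioning lemmas of~\cite{GKS08,KS14} conclude that the posteriors are
indistinguishable. Semantic privacy does not need this, but the excess gives a
statement of that kind too. Taking $S$ to be the whole space in~\eqref{eq:hyp} gives
$p\le e^{\eps}q+r$ and $q\le e^{\eps}p+r$. Therefore, for every $S$,
\begin{align*}
p\,\mu[S]&\le e^{\eps}q\,\nu[S]+r\le e^{2\eps}p\,\nu[S]+(1+e^{\eps})r,\\
p\,\nu[S]&\le e^{\eps}q\,\nu[S]+r\le e^{2\eps}p\,\mu[S]+(1+e^{\eps})r.
\end{align*}
For each $i$, the posteriors $\hb_0[\cdot|t]$ and $\hb_i[\cdot|t]$ are thus
$(2\eps,\gamma)$-indistinguishable unless $p(t)\le(1+e^{\eps})r(t)/\gamma$. That event
has probability at most $2(1+e^{\eps})\delta/\gamma$.

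\subsection{Tightness of the Failure Probability}

A variant of randomized response shows that the order $n\delta/\gamma$ in
Theorem~\ref{thm:main} cannot be improved in general.

\begin{proposition}
Let $0<\gamma<1/4$ and $0<\delta\le4\gamma$. There is a $(0,\delta)$-differentially
private algorithm on $\{0,1\}^n$ that is $(\gamma,\delta')$-semantically private only if
$\delta'\ge\frac12\min\{1,\,n\delta/(4\gamma)\}$.
\end{proposition}

\begin{proof}
Put $\rho=\delta/(4\gamma)$. The algorithm outputs one symbol $t_i$ per record,
independently. With probability $1-\rho$ the symbol is $\bot$. Otherwise it is a bit that
agrees with record $i$ with probability $\frac12+2\gamma$. Changing a record affects only
its own symbol, whose distribution moves by $4\gamma\rho=\delta$ in statistical
difference. So the algorithm is $(0,\delta)$-differentially private.

Under the uniform prior, $\hb_0[\cdot|t]$ and $\hb_i[\cdot|t]$ are product distributions
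that agree outside position $i$. If $t_i\ne\bot$, then record $i$ equals $t_i$ with
probability $\frac12+2\gamma$ under the first and $\frac12$ under the second, so their
distance is $2\gamma>\gamma$. This happens for some $i$ with probability
$1-(1-\rho)^n\ge1-e^{-n\rho}\ge\frac12\min\{1,n\rho\}$.
\end{proof}

\section{Concluding Remarks}

We derived semantic privacy from $(\eps,\delta)$-differential privacy without showing
that the two denominators in Bayes' rule are close. Omitting that step shortens the
proof and improves its parameters.

We have not optimized the leading term $\eps$; the proof of Lemma~\ref{lem:norm} already
gives $1-e^{-\eps}$ in its place. A natural question is whether an equally short argument
can determine the exact trade-off between $\eps'$ and $\delta'$ when $\eps$ and $\delta$
are both positive.

\end{document}
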